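# Gaussian widths and the proximal oracle complexity of bilinearly coupled saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the geometry of the domains determines the number of proximal steps needed for a convex-concave saddle-point problem with bilinear coupling and known compact convex domains. We give a method with Euclidean proximal steps whose duality gap is $O(1/N^2)$ without strong convexity, with a constant controlled by the Gaussian widths of the domains. After preconditioning, and when both functions are handled by proximal steps, relative accuracy $\varepsilon$ takes $O(\sqrt{n\log(2n)/\varepsilon})$ steps on every pair of domains, where $n$ is the rank of the coupling. For origin-symmetric domains, no deterministic method improves the constant in this $1/N^2$ estimate by more than a factor $O(\log^4 (2n))$, even with arbitrary non-Euclidean distances. We also construct norms for which no such method avoids a polynomial dependence on $n$. All estimates count oracle calls, not the arithmetic between calls.

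**2020 Mathematics Subject Classification:** 90C25, 90C47, 90C60, 52A23.

**Keywords:** saddle-point problem, proximal map, non-Euclidean distance, oracle complexity, Gaussian width, Wills functional.

## 1 Introduction

The subject of this paper is the convex-concave model

$$\text{(M)}\qquad \min_{u\in\mathbb U}\max_{v\in\mathbb V}\ \{K(u,v):=f(u)+\varphi(u)+\langle u,Av\rangle-g(v)\},$$

where $f$ is smooth, while $\varphi$ and $g$ are accessed by proximal steps and have domains contained in known compact convex sets $X$ and $Y$ (see Section 2). An efficiency estimate of order $1/N$ can be reached by (i) extragradient methods [16], (ii) smoothing [19], or (iii) primal-dual splitting [2, 4]. On Euclidean balls of large dimension this order is optimal [20, 26].

On other domains, the standard way to use the geometry is to change the proximal distance. Cohen, Sabach and Teboulle [3] did this for the PAPC algorithm of [4] and a broad class of distances. Their estimate has a constant that depends on the distance, and its order remains $1/N$. Two questions follow. What rate does the geometry of $X$ and $Y$ actually permit? And how much of it requires a non-Euclidean distance?

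We keep the distance Euclidean, and use the geometry to choose the *point at which the proximal step is taken*. Write $\operatorname{gw}$ for Gaussian width. There are three main results.

(i) After $N$ iterations, the duality gap of our method is at most
$$\frac{900\,\big(L\operatorname{gw}(X)^2+\|A\|\operatorname{gw}(X)\operatorname{gw}(Y)\big)}{N^2},$$
where $L$ is the Lipschitz constant of $\nabla f$. This is a special case of Theorem 4.1, which also contains the usual $O(1/N)$ estimate. The width of the unit simplex in $\mathbb R^d$ is only $O(\sqrt{\log d})$.

(ii) Let $f=0$ and $n=\operatorname{rank}A$. For *every* $X$ and $Y$ there is a preconditioning under which $O(\sqrt{n\log(2n)/\varepsilon})$ iterations reduce the gap to $\varepsilon$ times the oscillation of the coupling term (Theorem 4.2). The previous general estimates known to us in dimension $n$ are $O(\sqrt n/\varepsilon)$, from John's ellipsoid, and order $n$ up to logarithms, from cutting planes. The new one is smaller than both when $1/n\ll\varepsilon\ll1/\log n$.

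(iii) For $f=0$, we prove lower bounds for deterministic methods that may choose an arbitrary new proximal distance at each step.

- For every $A$ and every pair of origin-symmetric convex bodies, our preconditioned constant is, within a factor $O(\log^4(2n))$, the best possible in a $1/N^2$ estimate valid for all $N$ (Theorem 5.1).
- For balls of norms invariant under permutations and sign changes, our estimate is optimal up to logarithms at each $N$ up to a twelfth of the smaller dimension, in the worst case over $\|A\|\le1$ (Theorem 6.1).
- For $C\log n/n\le\varepsilon\le c$, some norm on $\mathbb R^n$ forces at least $c\,(n/(\varepsilon^2\log n))^{1/3}$ steps (Theorem 5.2). Hence no choice of distances gives logarithmic dependence on the dimension in all geometries.

The last bound does not match (ii), and we leave the gap open. We claim no optimality for the term containing $L$. Our method is also expensive between oracle calls (Remark 4.1).

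Rates better than the classical ones are known for particular domains. Area convexity treats box-simplex games [22, 8]. Karmarkar, O'Carroll and Sidford [9] solve $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. They assume bounds on the entries or rows of $A$, which is weaker than a bound on $\|A\|$, so our estimates do not imply theirs. Closest in spirit is Guzmán's question [7] of whether a small domain speeds up minimization. Martínez-Rubio and Guzmán [13] answered it for Lipschitz objectives, obtaining $\tilde O(1/N)$ for Euclidean-Lipschitz functions on the $\ell_1$ ball.

Several ingredients are borrowed. The cuts come from forward-backward steps [23, 24], and the output is formed as in level methods [10, 17]. Mean width and volumes of enlarged sets serve as potentials in convex body chasing [1] and contextual search [11], and the Wills functional measures complexity in universal coding [15]. Lemma 3.2 adapts the classical $\ell$-position argument [5, 6, 21]. The resisting oracle follows the ideas of [18, 26].

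Section 3 develops the geometric tools, and Section 4 presents and analyzes the method. Section 5 contains the lower bounds, and Section 6 an application.

**Notations.** The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $\|A\|$ is the induced operator norm. We write $\delta_S$ for the indicator function of $S$ and $\Pi_S$ for the projection onto $S$. A *symmetric body* is a compact convex set $S=-S$ with nonempty interior. Its norm is $\|\cdot\|_S$ and its polar is $S^\circ$. The letter $G$ denotes a standard Gaussian vector. Positive absolute constants $c,C$ may change from line to line.

## 2 The Saddle-Point Model and Preliminaries

The spaces $\mathbb U,\mathbb V$ are finite-dimensional and Euclidean, and $\mathbb W=\mathbb U\times\mathbb V$. The following is assumed throughout.

**Assumption A.** The sets $X\subset\mathbb U$ and $Y\subset\mathbb V$ are compact and convex, and $A:\mathbb V\to\mathbb U$ is linear and nonzero. The functions $\varphi,g$ are proper, lsc and convex, with $\operatorname{dom}\varphi\subseteq X$ and $\operatorname{dom}g\subseteq Y$. The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $X$.

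Accuracy is measured by
$$\operatorname{gap}(\hat u,\hat v):=\sup\{K(\hat u,v)-K(u,\hat v):\ u\in\operatorname{dom}\varphi,\ v\in\operatorname{dom}g\},$$
which is $+\infty$ outside $\operatorname{dom}\varphi\times\operatorname{dom}g$. Its natural affine-invariant scale is the oscillation
$$\Delta:=\tfrac14\max\{\langle u-u',A(v-v')\rangle:\ u,u'\in X,\ v,v'\in Y\}.$$
For symmetric bodies, $\Delta=\max_{X\times Y}|\langle u,Av\rangle|$.

**Definition 2.1** (Minimax error). Let $f=0$. A *query to* $\varphi$ is any lsc function $D:\mathbb U\to(-\infty,\infty]$ that is finite somewhere on $X$. A *valid answer* consists of a minimizer $u$ of $\varphi+D$ over $X$, the value $\varphi(u)$, and an element of $\partial\varphi(u)$ if there is one. Queries to $g$ are defined in the same way.

A *method* knows $X,Y,A$, makes adaptive deterministic queries, and outputs any point of $\mathbb W$. We denote by $\mathcal E_N=\mathcal E_N(X,Y,A)$ the infimum, over methods making at most $N$ queries to each function, of the worst gap over all $\varphi,g$ and all valid answers.

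A proximal step with any distance, step size and linear term is a query. This includes all the distances of [3]. Subgradient evaluations and linear minimizations are queries as well.

We will use four known results.

**Fact 2.1** (Prékopa, Grünbaum; see [12, Section 5]). Marginals of log-concave functions are log-concave. Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.

**Fact 2.2** (McMullen [14]). For a nonempty compact convex $S\subset\mathbb R^d$, let $\operatorname{gw}(S):=\mathbb E\max_{x\in S}\langle G,x\rangle$. Then, for every $s>0$,
$$(2\pi s^2)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}^2(x,S)/2s^2}dx\le e^{\operatorname{gw}(S)/s}.$$
The left side is the Wills functional of $S/(\sqrt{2\pi}s)$.

**Fact 2.3** (Pisier [21, Chapter 2]). There is $\kappa_n\le C\log(2n)$ with the following property. If $S\subset\mathbb R^n$ is a symmetric body, $x:\mathbb R^n\to S$ is measurable, and $\Sigma=\mathbb E[x(G)G^T]$, then $\mathbb E\|\Sigma G\|_S^2\le\kappa_n^2$.

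**Fact 2.4** ([25, Theorem 5.58]). Let an $n\times j$ matrix, $j\le n$, have independent columns uniform on the unit sphere. With probability at least $1-2e^{-ct^2}$, all its singular values lie within $(C\sqrt j+t)/\sqrt n$ of $1$.

## 3 Centers of Convex Sets and Gaussian Widths

### 3.1 Centers

Fix a Euclidean space $\mathbb H$, a subspace $E\subseteq\mathbb H$ of dimension $d$, and a scale $s>0$.

**Definition 3.1** (Potential and center). For a nonempty compact convex $S\subset\mathbb H$, set
$$Z(S):=(2\pi s^2)^{-d/2}\int_Ee^{-\operatorname{dist}^2(x,S)/2s^2}dx.$$
Let $x\in E$ be random, with density proportional to the integrand. The *center* of $S$ is $\operatorname{cen}(S):=\mathbb E\,\Pi_S(x)\in S$.

A cut that passes at distance of order $s$ beyond the center removes a fixed fraction of the potential, in any dimension.

**Lemma 3.1.** *Let $S'\subseteq S$ be nonempty compact convex sets. If $\operatorname{dist}(\operatorname{cen}(S),S')\ge5s$, then $Z(S')\le0.7\,Z(S)$.*

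*Proof.* Choose a unit vector $a$ such that $\langle a,y-\operatorname{cen}(S)\rangle\ge5s$ for all $y\in S'$. The function $V=\operatorname{dist}^2(\cdot,S)/2s^2$ is convex, and its gradient $(x-\Pi_Sx)/s^2$ is $s^{-2}$-Lipschitz. Hence, with $\eta(x):=\langle a,\Pi_Sx-x\rangle/s$,
$$V(x+tsa)\le V(x)-t\eta(x)+t^2/2,\qquad t\in\mathbb R.\tag{3.1}$$

By Fact 2.1, the finite function $\psi(t):=\log\int_Ee^{-V(x+tsa)}dx$ is concave. Let $\zeta$ be a supergradient of $\psi$ at $0$. For the random point $x$ of Definition 3.1, inequality (3.1) gives
$$\mathbb E\,e^{t\eta(x)}\le e^{\psi(t)-\psi(0)+t^2/2}\le e^{t\zeta+t^2/2},\qquad t\in\mathbb R.$$
Applying Jensen's inequality and letting $t\to0$ from both sides shows that $\zeta=\mathbb E\eta$. Markov's inequality with $t=5/2$ then yields
$$\mathbb P(\eta-\mathbb E\eta>5/2)\le e^{-25/8}.$$

Now write
$$\langle a,\Pi_Sx-\operatorname{cen}(S)\rangle=s(\eta-\mathbb E\eta)+\langle a,x-\mathbb Ex\rangle.$$
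By Fact 2.1, the last term is nonpositive with probability at least $1/e$. So with probability at least $e^{-1}-e^{-25/8}$, the left side is at most $5s/2$, and then $\operatorname{dist}(\Pi_Sx,S')\ge5s/2$.

Since $S'\subseteq S$, the projection inequality gives
$$\operatorname{dist}^2(x,S')\ge\operatorname{dist}^2(x,S)+\operatorname{dist}^2(\Pi_Sx,S').$$
Therefore $Z(S')/Z(S)\le1-(e^{-1}-e^{-25/8})(1-e^{-25/8})<0.7$. ∎

### 3.2 The Best Euclidean Structure

Let $n=\operatorname{rank}A$. We define the affine invariant
$$\omega:=\inf\{\operatorname{gw}(PX)\operatorname{gw}(QY):\ A=P^TQ,\ P:\mathbb U\to\mathbb R^n,\ Q:\mathbb V\to\mathbb R^n\}.\tag{3.2}$$
The optimality condition for (3.2) will serve for both the upper and the lower bounds.

**Lemma 3.2.** *Let $X,Y$ be symmetric bodies. Then (3.2) has a minimizer $(P,Q)$, and there is a positive semidefinite matrix $\Sigma$ such that*

(i) $\operatorname{tr}\Sigma=\sqrt\omega>0$;

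(ii) $\mathbb E\|\Sigma G\|_{PX}^2\le\kappa_n^2$ *and* $\mathbb E\|\Sigma G\|_{QY}^2\le\kappa_n^2$;

(iii) $\|\Sigma\|^2\le\Delta$ *and* $\operatorname{tr}\Sigma^2\le\kappa_n\Delta$.

*Proof.* Given one factorization $(P,Q)$, all others are $(MP,M^{-T}Q)$ with $M$ invertible. Since $PX$ and $QY$ contain balls, the continuous function
$$J(M):=\operatorname{gw}(MPX)+\operatorname{gw}(M^{-T}QY)$$
dominates a positive multiple of $\|M\|+\|M^{-1}\|$. It thus attains its minimum, and we may assume that it does so at $M=I$. Optimizing over scalar multiples of $M$ shows that $\min J=2\sqrt\omega$ and $\operatorname{gw}(PX)=\operatorname{gw}(QY)=\sqrt\omega$.

Let $h_1,h_2$ be the support functions of $PX,QY$. They are Lipschitz, and the gradients $x(G)=\nabla h_1(G)\in PX$ and $y(G)=\nabla h_2(G)\in QY$ exist almost surely. The matrices
$$\Sigma_1=\mathbb E[x(G)G^T],\qquad \Sigma_2=\mathbb E[y(G)G^T]$$
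are the Hessians at $0$ of the smooth convex functions $z\mapsto\mathbb Eh_i(z+G)$. So they are symmetric and positive semidefinite.

We have $J(M)=\mathbb Eh_1(M^TG)+\mathbb Eh_2(M^{-1}G)$. By dominated convergence, the derivative of $J(I+tH)$ at $t=0$ is $\operatorname{tr}(H\Sigma_1)-\operatorname{tr}(H\Sigma_2)$. It vanishes for every $H$, so $\Sigma_1=\Sigma_2=:\Sigma$.

Item (i) follows from $\langle G,x(G)\rangle=h_1(G)$, and item (ii) is Fact 2.3.

For a unit vector $e$ we have $\mathbb E|\langle G,e\rangle|\le1$, so $\Sigma e=\mathbb E[\langle G,e\rangle x(G)]\in PX$. Likewise $\Sigma e\in QY$, and hence $|\Sigma e|^2\le\Delta$. Finally,
$$\operatorname{tr}\Sigma^2=\mathbb E\langle\Sigma G,y(G)\rangle\le\Delta\,\mathbb E\|\Sigma G\|_{PX}\le\kappa_n\Delta.\qquad∎$$

**Proposition 3.1.** *For all compact convex $X$ and $Y$, we have $\omega\le n\kappa_n\Delta$.*

*Proof.* For symmetric bodies, $\omega=(\operatorname{tr}\Sigma)^2\le n\operatorname{tr}\Sigma^2\le n\kappa_n\Delta$. In general, replacing $X,Y$ by $(X-X)/2$ and $(Y-Y)/2$ changes neither $\Delta$ nor the widths in (3.2). Add $tB$ to both sets, apply the symmetric case, and let $t\downarrow0$. ∎

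## 4 The Centered Proximal Cutting Method

Fix $N\ge1$. To cover sets of small width and sets of small radius at once, choose compact convex sets $X',Y'$ and radii $r_X,r_Y\ge0$ with
$$X\subseteq X'+r_XB,\qquad Y\subseteq Y'+r_YB.\tag{4.1}$$
Choose positive numbers
$$\rho_X\ge\frac{\operatorname{gw}(X')}N+\frac{r_X}{\sqrt N},\qquad\rho_Y\ge\frac{\operatorname{gw}(Y')}N+\frac{r_Y}{\sqrt N},\tag{4.2}$$
and set
$$\Gamma=L\rho_X^2+\|A\|\rho_X\rho_Y,\qquad\tau=\frac{\rho_X^2}\Gamma,\qquad\sigma=\frac{\rho_Y^2}\Gamma,\qquad s=6\sqrt\Gamma.$$
Then $\tau L+\sqrt{\sigma\tau}\|A\|=1$.

We equip $\mathbb W$ with the Euclidean norm $\|(u,v)\|_{\mathbb W}^2=|u|^2/\tau+|v|^2/\sigma$. Centers are taken in $\mathbb H=\mathbb W\times\mathbb W$, with $E=\mathbb W\times\{0\}$ and scale $s$.

---

**Algorithm 1** Centered Proximal Cutting (CPC)

**Initialization.** Let
$$S_0=\{(y,b)\in\mathbb H:\ y\in X'\times Y',\ b\in r_XB\times r_YB,\ y+b\in X\times Y\}.$$

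**General step.** For $k=1,2,\ldots$, let $(y^k,b^k)=\operatorname{cen}(S_{k-1})$ and $z^k=(p^k,q^k)=y^k+b^k$. Compute
$$u^k=\operatorname{prox}_{\tau\varphi}\big(p^k-\tau(\nabla f(p^k)+Aq^k)\big),\qquad v^k=\operatorname{prox}_{\sigma g}\big(q^k+\sigma A^Tp^k\big),\tag{4.3}$$
$$\xi^k=\tau^{-1}(p^k-u^k)+\nabla f(u^k)-\nabla f(p^k)+A(v^k-q^k),$$
$$\zeta^k=\sigma^{-1}(q^k-v^k)-A^T(u^k-p^k).$$
With $\ell_k(u,v):=\langle\xi^k,u^k-u\rangle+\langle\zeta^k,v^k-v\rangle$, set
$$S_k=\{(y,b)\in S_{k-1}:\ \ell_k(y+b)\ge25s^2\}.\tag{4.4}$$

**Output.** When $S_k=\emptyset$, choose $\lambda$ in the unit simplex of $\mathbb R^k$ minimizing $\max_{w\in X\times Y}\sum_j\lambda_j\ell_j(w)$. Return $\bar w=\sum_j\lambda_j(u^j,v^j)$.

---

An iteration uses one proximal step for each of $\varphi$ and $g$, two gradients of $f$, and two products with each of $A$ and $A^T$.

### 4.1 Convergence Analysis

The next lemma explains the fast rate: a cut at accuracy level $\epsilon$ has depth of order $\sqrt\epsilon$.

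**Lemma 4.1.** *At every iteration of CPC, the following hold.*

(i) *$K(u^k,v)-K(u,v^k)\le\ell_k(u,v)$ for all $u\in\operatorname{dom}\varphi$ and $v\in\operatorname{dom}g$.*

(ii) *If $\ell_k(w)\ge\epsilon>0$, then $\|w-z^k\|_{\mathbb W}\ge\sqrt{2\epsilon}$.*

*Proof.* By the optimality conditions of (4.3), $\xi^k$ is a subgradient of $K(\cdot,v^k)$ at $u^k$, and $\zeta^k$ is a subgradient of $-K(u^k,\cdot)$ at $v^k$. Adding the two subgradient inequalities gives (i).

For (ii), let $F(u,v)=(\tau(\nabla f(u)+Av),-\sigma A^Tu)$. In the norm of $\mathbb W$, this map is Lipschitz on $X\times Y$ with constant $\tau L+\sqrt{\sigma\tau}\|A\|=1$. Both $z^k$ and $w^k=(u^k,v^k)$ lie in $X\times Y$.

Put $d=z^k-w^k$ and $\nu=(\tau\xi^k,\sigma\zeta^k)$. Then $d-\nu=F(z^k)-F(w^k)$. Hence $\|d-\nu\|_{\mathbb W}\le\|d\|_{\mathbb W}$, that is, $\langle\nu,d\rangle_{\mathbb W}\ge\frac12\|\nu\|_{\mathbb W}^2$.

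Since $\ell_k(w)=\langle\nu,w^k-w\rangle_{\mathbb W}\ge\epsilon$, we have $\nu\ne0$ and
$$\langle\nu,z^k-w\rangle_{\mathbb W}\ge\epsilon+\tfrac12\|\nu\|_{\mathbb W}^2\ge\sqrt{2\epsilon}\,\|\nu\|_{\mathbb W}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 4.1** (Rate of convergence). *Under Assumption A and (4.1)–(4.2), CPC stops after at most $N$ iterations, and*
$$\operatorname{gap}(\bar w)\le900\,\big(L\rho_X^2+\|A\|\rho_X\rho_Y\big).$$
*In particular, if neither set is a singleton, the choice $X'=X$, $Y'=Y$, $r_X=r_Y=0$ with equality in (4.2) gives*
$$\operatorname{gap}(\bar w)\le\frac{900\,\big(L\operatorname{gw}(X)^2+\|A\|\operatorname{gw}(X)\operatorname{gw}(Y)\big)}{N^2}.$$

*Proof.* Suppose that $S_N\ne\emptyset$. The map $(y,b)\mapsto y+b$ is $\sqrt2$-Lipschitz from $\mathbb H$ to $\mathbb W$. Thus Lemma 4.1(ii), with $\epsilon=25s^2$, gives $\operatorname{dist}(\operatorname{cen}(S_{k-1}),S_k)\ge5s$ for all $k\le N$. By Lemma 3.1,
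$$Z(S_N)\le0.7^NZ(S_0).$$

Set
$$m=\frac{\operatorname{gw}(X')}{\sqrt\tau}+\frac{\operatorname{gw}(Y')}{\sqrt\sigma},\qquad r=\frac{r_X}{\sqrt\tau}+\frac{r_Y}{\sqrt\sigma}.$$
Here $m$ is the Gaussian width of $X'\times Y'$ in $\mathbb W$. Since $\operatorname{dist}((x,0),S_0)\ge\operatorname{dist}(x,X'\times Y')$, Fact 2.2 gives $Z(S_0)\le e^{m/s}$.

On the other hand,$$Z(S_N)\ge Z(\{(y,b)\})=e^{-\|b\|_{\mathbb W}^2/2s^2}\ge e^{-r^2/2s^2}$$
for any $(y,b)\in S_N$. Therefore
$$N\log\frac{10}7\le\frac ms+\frac{r^2}{2s^2}.$$

By (4.2), $m/N+r/\sqrt N\le2\sqrt\Gamma=s/3$. So the numbers $\alpha=m/(Ns)$ and $\beta=r/(\sqrt Ns)$ satisfy $\alpha+\beta\le1/3$. The right side above equals $N(\alpha+\beta^2/2)\le N/3$. This contradicts $\log(10/7)>1/3$.

Thus $S_k=\emptyset$ for some $k\le N$. Every $w\in X\times Y$ equals $y+b$ for some $(y,b)\in S_0$, so $\min_{j\le k}\ell_j(w)<25s^2$ on $X\times Y$. By the minimax theorem, the weights in the output step satisfy
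$$\max_{w\in X\times Y}\sum_j\lambda_j\ell_j(w)\le25s^2=900\,\Gamma.$$
Jensen's inequality and Lemma 4.1(i) now give $\operatorname{gap}(\bar w)\le900\,\Gamma$. ∎

The Euclidean structures on $\mathbb U$ and $\mathbb V$ are at our disposal. Optimizing them gives a bound for every geometry.

**Theorem 4.2** (An affine-invariant rate). *For all compact convex $X,Y$, every $A$ of rank $n\ge1$, and every $N\ge1$,*
$$\mathcal E_N\le\frac{900\,\omega}{N^2}\le\frac{C\,n\log(2n)\,\Delta}{N^2}.$$
*Only proximal steps in fixed Euclidean norms are needed.*

*Proof.* Let $A=P^TQ$ as in (3.2), and let $t>0$. Use the Euclidean norms $(|Pu|^2+t^2|u|^2)^{1/2}$ and $(|Qv|^2+t^2|v|^2)^{1/2}$. In these norms the coupling has norm at most $1$. The widths of $X$ and $Y$ are at most $\operatorname{gw}(PX)+t\operatorname{gw}(X)$ and $\operatorname{gw}(QY)+t\operatorname{gw}(Y)$.

Apply Theorem 4.1 with $L=0$, $X'=X$, $Y'=Y$ and $r_X=r_Y=0$. Taking the infimum over $t,P,Q$ gives the first inequality. The second is Proposition 3.1. ∎

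**Remark 4.1.** Computing a center uses none of $f,\varphi,g,A$, but it requires integrating against a log-concave density. It need not be exact. If the level in (4.4) is raised to $36s^2$, any point of $S_{k-1}$ within distance $s$ of the center will do. The same proof applies, with $1296$ in place of $900$. We make no claim about running time.

## 5 Lower Bounds for Non-Euclidean Proximal Methods

In this section $f=0$ and $T:=2N+1$. Both lower bounds rest on a selection game in $\mathbb R^n$ with a parameter $a>0$.

In round $t=1,\ldots,T$, an opponent presents a subspace $H_t$ of codimension at most $2T$, and we select $d_t\in H_t$ with $|d_t|^2=a$. Set $x_0=y_0=0$ and
$$x_t=\sum_{i\le t}d_i,\qquad y_t=\sum_{i\le t}(-1)^{i+1}d_i.$$

**Lemma 5.1.** *Let $A=P^TQ$, where $P,Q$ map into $\mathbb R^n$. If some selection rule guarantees $x_T\in PX$ and $y_T\in QY$ against every opponent, then $\mathcal E_N\ge a$.*

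*Proof.* Fix a method. Define
$$\varphi_j(u)=\delta_X(u)+\max_{t\le j,\ t\text{ odd}}\{-\langle Pu,y_t\rangle\},\qquad g_j(v)=\delta_Y(v)+\max_{0\le t\le j,\ t\text{ even}}\langle x_t,Qv\rangle.$$

We keep an index $j$, initially $0$, and a list of vectors, initially empty. To *extend* means to increase $j$ by one, select $d_j$ orthogonal to the list by the given rule, and add $d_j$ to the list. We respond to the method as follows.

- On a query to $\varphi$, extend if $j$ is even. Give a valid answer for $\varphi_j$, at a point $u$ say, and add $Pu$ to the list.
- On a query to $g$, extend if $j$ is odd. Give a valid answer for $g_j$, at a point $v$ say, and add $Qv$ to the list.

When the method outputs $(\hat u,\hat v)$, the index has some value $j_0\le2N<T$. Add $P\hat u$ and $Q\hat v$ to the list, and extend until $j=T$. At each selection the list has at most $(T-1)+2N+2=2T$ entries, so the rule applies.

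Take $\varphi=\varphi_T$ and $g=g_T$. If $u$ was returned at the odd index $j$, then $\langle Pu,y_t\rangle=\langle Pu,y_j\rangle$ for all $t\ge j$. Thus $\varphi\ge\varphi_j$, with equality at $u$. The minimizer, value and subgradient are therefore valid for $\varphi$. The same holds for $g$.

We may assume that $(\hat u,\hat v)\in X\times Y$. One of $j_0,j_0+1$ is odd and the other is even. All $d_t$ with $t>j_0$ are orthogonal to $P\hat u$ and $Q\hat v$, so
$$\varphi(\hat u)\ge-\langle P\hat u,y_T\rangle,\qquad g(\hat v)\ge\langle x_T,Q\hat v\rangle.$$

Choose $u\in X$ and $v\in Y$ with $Pu=x_T$ and $Qv=y_T$. By orthogonality, $\langle x_T,y_t\rangle=\langle x_t,y_T\rangle$ equals $a$ for odd $t$ and $0$ for even $t$. Hence $\varphi(u)=-a$ and $g(v)=0$. It follows that $K(\hat u,v)\ge0$ and $K(u,\hat v)\le-a$. ∎

### 5.1 The Optimal Constant for Each Geometry

**Lemma 5.2.** *Let $A=P^TQ$, where $PX$ and $QY$ are symmetric bodies in $\mathbb R^n$. Let $G$ be standard Gaussian in a subspace $F$ of dimension $k\ge12N$. Put $M_X^2=\mathbb E\|G\|_{PX}^2$ and $M_Y^2=\mathbb E\|G\|_{QY}^2$. Then*
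$$\mathcal E_N\ge\frac1{2M_XM_Y}.$$

*Proof.* Replacing $(P,Q)$ by $(\lambda P,Q/\lambda)$, we may assume that $M_X=M_Y=M$. Let $a=1/(2M^2)$ and $\theta=2\sqrt{a/k}$, and define
$$\Psi_t=\mathbb E\big\|x_t+\theta\sqrt{T-t}\,G\big\|_{PX}^2+\mathbb E\big\|y_t+\theta\sqrt{T-t}\,G\big\|_{QY}^2.$$
Since $k\ge4T$, we have $\Psi_0=8aTM^2/k\le1$. It suffices to select $d_t\in F$ so that $\Psi_t\le\Psi_{t-1}$. Indeed, $\Psi_T\le1$ implies the hypothesis of Lemma 5.1.

Regard $\Psi_t$ as a convex function $\chi$ of $d_t\in F$. For an independent copy $G'$ of $G$, we have $\Psi_{t-1}=\mathbb E\chi(\theta G')$.

The space $F\cap H_t$ has dimension at least $k-2T\ge k/2$. Let $G''$ be the projection of $G'$ onto it, and let $\Theta=G''/|G''|$. Then
$$\mathbb E|G''|\ge\sqrt{\tfrac2\pi\cdot\tfrac k2}\ge\frac{\sqrt k}2,$$
so $\mathbb E[\theta G'\mid\Theta]=\gamma\sqrt a\,\Theta$ for a constant $\gamma\ge1$.

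By Jensen's inequality, and since $\gamma\mapsto\mathbb E\chi(\gamma\sqrt a\,\Theta)$ is even and convex,
$$\Psi_{t-1}\ge\mathbb E\chi(\gamma\sqrt a\,\Theta)\ge\mathbb E\chi(\sqrt a\,\Theta).$$
Some value of $\sqrt a\,\Theta$ is therefore a suitable $d_t$. ∎

**Lemma 5.3.** *If $X,Y$ are symmetric bodies, then $\mathcal E_1\ge\Delta$.*

*Proof.* By symmetry of the roles, assume that the first query is to $\varphi$. Answer it as for $\delta_X$, with a point $u^1$, value $0$ and subgradient $0$. This answer is also valid for $\varphi=\delta_{\{u^1\}}$. A method with finite worst-case gap must therefore output $\hat u=u^1$.

Let $u^*\in X$ satisfy $\max_{v\in Y}\langle u^*,Av\rangle=\Delta$. By the triangle inequality, one of the two points $u^\circ=\pm u^*$ satisfies $\max_{v\in Y}\langle u^1-u^\circ,Av\rangle\ge\Delta$.

Take $\varphi=\delta_X$ and $g=\langle u^\circ,A\,\cdot\rangle+\delta_Y$. Then $K(u,v)=\langle u-u^\circ,Av\rangle$ on $X\times Y$, and comparison with $u=u^\circ$ shows that the gap is at least $\Delta$. ∎

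**Theorem 5.1** (The best constant in a $1/N^2$ estimate). *For all symmetric bodies $X,Y$ and every $A$ of rank $n\ge1$,*
$$\frac{c\,\omega}{\log^4(2n)}\le\sup_{N\ge1}N^2\mathcal E_N\le900\,\omega.$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, take $P,Q,\Sigma$ from Lemma 3.2, and let $s_1\ge\cdots\ge s_n$ be the eigenvalues of $\Sigma$. Since $\sum_js_j=\sqrt\omega$, some index $k$ satisfies
$$ks_k\ge\frac{\sqrt\omega}{1+\log n}.$$

If $k<12$, then Lemmas 3.2(iii) and 5.3 give $k^2s_k^2\le121\Delta\le121\,\mathcal E_1$, and we are done.

Otherwise, let $N=\lfloor k/12\rfloor\ge k/24$. Let $G_F$ be standard Gaussian in the span $F$ of the first $k$ eigenvectors. The vector $\Sigma G$ is distributed as $s_kG_F$ plus an independent centered Gaussian vector. Jensen's inequality and Lemma 3.2(ii) therefore give $M_X,M_Y\le\kappa_n/s_k$. By Lemma 5.2,
$$N^2\mathcal E_N\ge\frac{k^2s_k^2}{1152\,\kappa_n^2}\ge\frac{c\,\omega}{\log^4(2n)}.\qquad∎$$

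**Remark 5.1.** Let $X\subset\mathbb R^n$ be any symmetric body, $Y=X^\circ$ and $A=I$. Every factorization has $QY=(PX)^\circ$, and Cauchy–Schwarz gives
$$\operatorname{gw}(PX)\operatorname{gw}(QY)\ge(\mathbb E|G|)^2\ge n/2.$$
Thus, up to logarithms, $n$ is the best constant in a $1/N^2$ estimate for *every* norm. Theorem 5.1 concerns the supremum over $N$. At a given $N$, non-Euclidean methods can be much faster, as in [22, 8].

### 5.2 Norms in Which Every Proximal Distance Is Slow

**Theorem 5.2.** *For all $n\ge2$ and $1\le N\le cn/\log n$, there is a symmetric body $X\subset\mathbb R^n$ such that*
$$\mathcal E_N(X,X^\circ,I)\ge c\min\Big\{1,\sqrt{\frac n{N^3\log n}}\Big\}.$$

Here $\Delta=1$. Solving for $N$ gives the bound $c\,(n/(\varepsilon^2\log n))^{1/3}$ stated in the introduction.

*Proof.* *Step 1: a random tree.* Consider the tree of depth $T$ in which the children of each node are indexed by $(\epsilon,i)\in\{\pm1\}\times\{1,\ldots,n\}$. To each inner node $\nu$ attach vectors $e_{\nu,1},\ldots,e_{\nu,n}$, all independent and uniform on the unit sphere.

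If a path $\pi$ moves at step $t$ from $\nu$ to its child $(\epsilon,i)$, we say that it *uses* $e_{\nu,i}$, and we put $e_t(\pi)=\epsilon e_{\nu,i}$. Define
$$x(\pi)=\sum_{t\le T}e_t(\pi),\qquad y(\pi)=\sum_{t\le T}(-1)^{t+1}e_t(\pi).$$

There are $(2n)^{2T}$ pairs of paths and at most $(2n)^T$ inner nodes. Apply Fact 2.4, with deviation parameter a large multiple of $\sqrt{T\log n}$, and take a union bound. If $c$ is small enough, we obtain a realization with two properties.

(a) For every pair of paths, the Gram matrix of the at most $2T$ distinct vectors they use is within $\eta:=C\sqrt{T\log n/n}\le1$ of the identity in operator norm.

(b) For every inner node $\nu$, we have $\sum_ie_{\nu,i}e_{\nu,i}^T\preceq C_1I$, with $C_1$ an absolute constant.

If the vectors in (a) were orthonormal, the common part of two paths $\pi,\pi'$ would contribute $0$ or $1$ to $\langle x(\pi),y(\pi')\rangle$. The step at which they separate would contribute $0$ or $\pm1$, and nothing else would contribute. Hence (a) gives
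$$|\langle x(\pi),y(\pi')\rangle|\le2+\eta T,\qquad|x(\pi)|,\,|y(\pi)|\le\sqrt{2T}.\tag{5.1}$$

*Step 2: a selection rule with $a=1$.* Start at the root. Suppose that we are at node $\nu$ and are presented with $H_t$. By (b),
$$\sum_i\operatorname{dist}^2(e_{\nu,i},H_t)\le2C_1T.$$
So some $e=e_{\nu,i}$ has $\operatorname{dist}^2(e,H_t)\le2C_1T/n<1$. Its normalized projection $d$ onto $H_t$ satisfies
$$|d-e|^2=2-2|\Pi_{H_t}e|\le2\operatorname{dist}^2(e,H_t)\le4C_1T/n.$$

Select $d_t=\epsilon d$ and move to the child $(\epsilon,i)$, with the sign $\epsilon$ chosen as follows. Along the path $\pi$ being built, consider the accumulated error
$$R_t=\sum_{j\le t}\big(d_j-e_j(\pi),\ (-1)^{j+1}(d_j-e_j(\pi))\big)\in\mathbb R^{2n}.$$
Changing $\epsilon$ changes the sign of $R_t-R_{t-1}$, so we can ensure that $\langle R_{t-1},R_t-R_{t-1}\rangle\le0$. Then $|R_T|^2\le8C_1T^2/n=:r^2$. The rule thus guarantees
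$$x_T\in X_0:=\operatorname{conv}\{\pm x(\pi)\}+rB,\qquad y_T\in Y_0:=\operatorname{conv}\{\pm y(\pi)\}+rB,$$
where the hulls are taken over all paths.

*Step 3: normalization.* By (5.1), and since $T\le n$,
$$\Delta_0:=\max_{X_0\times Y_0}|\langle x,y\rangle|\le2+\eta T+2r\sqrt{2T}+r^2\le C\Big(1+\sqrt{T^3\log n/n}\Big).$$
Let $X=X_0/\sqrt{\Delta_0}$, so that $Y_0/\sqrt{\Delta_0}\subseteq X^\circ$. Dividing the selected vectors by $\sqrt{\Delta_0}$ and applying Lemma 5.1 with $P=Q=I$ gives $\mathcal E_N(X,X^\circ,I)\ge1/\Delta_0$. ∎

## 6 Application: Domains with Permutation and Sign Symmetry

For many common domains, Theorem 4.1 is sharp at each iteration count. Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ be symmetric bodies that are invariant under permutations and sign changes of the coordinates. Suppose that $k:=12N\le\min\{n_1,n_2\}$. Define
$$\phi_X(j)=\|e_1+\cdots+e_j\|_X,\qquad\mu_X=\max_{k\le j\le n_1}\frac{\sqrt{j/k}}{\phi_X(j)},$$
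where the $e_i$ are the coordinate vectors, and define $\mu_Y$ in the same way.

**Theorem 6.1.** *For such $X$, $Y$ and $N$,*
$$\frac{c\,\mu_X\mu_Y}{\log(2N)}\le\sup_{\|A\|\le1}\mathcal E_N(X,Y,A)\le C\mu_X\mu_Y\sqrt{\log n_1\log n_2}.$$
*The upper bound is achieved by CPC in the standard Euclidean norms.*

*Proof.* Let $x\in X$, and assume without loss of generality that $x_1\ge x_2\ge\cdots\ge0$. The norm is monotone in the absolute values of the coordinates. So for $j\ge k$,
$$x_j\le1/\phi_X(j)\le\mu_X\sqrt{k/j},$$
and therefore $\sum_{j>k}x_j^2\le\mu_X^2k\log n_1$.

Setting the remaining coordinates to zero and averaging over permutations of the first $k$ gives $\sum_{j\le k}x_j\le k/\phi_X(k)\le k\mu_X$. With $B_1$ the $\ell_1$ ball, we obtain
$$X\subseteq k\mu_XB_1+\mu_X\sqrt{k\log n_1}\,B.$$
Since $\operatorname{gw}(B_1)\le\sqrt{2\log(2n_1)}$, we may take $\rho_X=C\mu_X\sqrt{\log n_1}$ in (4.2). The same holds for $Y$, and Theorem 4.1 gives the upper bound.

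For the lower bound, let $j$ attain the maximum defining $\mu_X$, and let $b=\lfloor j/k\rfloor\ge j/(2k)$. Let $J_X:\mathbb R^k\to\mathbb R^{n_1}$ map the coordinate vectors to the normalized indicators of $k$ disjoint blocks of size $b$. This map is an isometry, and with $P=J_X^T$,
$$\|z\|_{PX}\le\|J_Xz\|_X\le\|z\|_\infty\frac{\phi_X(j)}{\sqrt b}\le\frac{\sqrt2\,\|z\|_\infty}{\mu_X}.$$
Hence $M_X\le C\sqrt{\log k}/\mu_X$. Define $Q=J_Y^T$ likewise. The matrix $A=P^TQ$ has norm $1$, and Lemma 5.2 gives the lower bound. ∎

For the unit $\ell_p$ ball with $1\le p\le2$, we have $\mu_X=(12N)^{-1/p}$. This gives the following.

**Corollary 6.1.** *Let $X,Y$ be the unit $\ell_p$ and $\ell_q$ balls, with $1\le p,q\le2$, and let $12N\le\min\{n_1,n_2\}$. For $f=0$, the deterministic minimax gap, in the worst case over $\|A\|\le1$, is $N^{-1/p-1/q}$ up to logarithmic factors in the dimensions.*

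The upper bound also applies to subsets of these balls. Consider a Euclidean ball paired with a simplex, the natural setting for the entropic algorithm of [3]. There the order $1/N$ improves to $N^{-3/2}$, and for two simplices it improves to $N^{-2}$, both up to logarithms. No non-Euclidean proximal step is needed for either gain.

## References

[1] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. "Chasing nested convex bodies nearly optimally". In: *Proceedings of SODA* (2020).

[2] A. Chambolle and T. Pock. "On the ergodic convergence rates of a first-order primal-dual algorithm". In: *Math. Program.* 159 (2016), pp. 253–287.

[3] E. Cohen, S. Sabach, and M. Teboulle. "Non-Euclidean proximal methods for convex-concave saddle-point problems". Manuscript, October 2020.

[4] Y. Drori, S. Sabach, and M. Teboulle. "A simple algorithm for a class of nonsmooth convex-concave saddle-point problems". In: *Oper. Res. Lett.* 43.2 (2015), pp. 209–214.

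[5] T. Figiel and N. Tomczak-Jaegermann. "Projections onto Hilbertian subspaces of Banach spaces". In: *Israel J. Math.* 33 (1979), pp. 155–171.

[6] A. Giannopoulos and V. Milman. "Extremal problems and isotropic positions of convex bodies". In: *Israel J. Math.* 117 (2000), pp. 29–60.

[7] C. Guzmán. "Open problem: The oracle complexity of smooth convex optimization in nonstandard settings". In: *Proceedings of COLT* (2015).

[8] A. Jambulapati and K. Tian. "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations". arXiv:2303.15627 (2023).

[9] I. Karmarkar, L. O'Carroll, and A. Sidford. "Solving matrix games with near-optimal matvec complexity". arXiv:2601.02347 (2026).

[10] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. "New variants of bundle methods". In: *Math. Program.* 69 (1995), pp. 111–147.

[11] A. Liu, R. Paes Leme, and J. Schneider. "Optimal contextual pricing and extensions". In: *Proceedings of SODA* (2021).

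[12] L. Lovász and S. Vempala. "The geometry of logconcave functions and sampling algorithms". In: *Random Structures Algorithms* 30.3 (2007), pp. 307–358.

[13] D. Martínez-Rubio and C. Guzmán. "The first-order oracle complexity of Lipschitz convex optimization in nondual settings". Preprint (2026).

[14] P. McMullen. "Inequalities between intrinsic volumes". In: *Monatsh. Math.* 111 (1991), pp. 47–53.

[15] J. Mourtada. "Universal coding, intrinsic volumes, and metric complexity". arXiv:2303.07279 (2023).

[16] A. Nemirovski. "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems". In: *SIAM J. Optim.* 15.1 (2004), pp. 229–251.

[17] A. Nemirovski, S. Onn, and U. G. Rothblum. "Accuracy certificates for computational problems with convex structure". In: *Math. Oper. Res.* 35.1 (2010), pp. 52–78.

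[18] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[19] Y. Nesterov. "Smooth minimization of non-smooth functions". In: *Math. Program.* 103.1 (2005), pp. 127–152.

[20] Y. Ouyang and Y. Xu. "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". In: *Math. Program.* 185 (2021), pp. 1–35.

[21] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[22] J. Sherman. "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow". In: *Proceedings of STOC* (2017), pp. 452–460.

[23] M. V. Solodov and B. F. Svaiter. "A hybrid projection-proximal point algorithm". In: *J. Convex Anal.* 6.1 (1999), pp. 59–70.

[24] P. Tseng. "A modified forward-backward splitting method for maximal monotone mappings". In: *SIAM J. Control Optim.* 38.2 (2000), pp. 431–446.

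[25] R. Vershynin. "Introduction to the non-asymptotic analysis of random matrices". In: *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012, pp. 210–268.

[26] B. Woodworth and N. Srebro. "Tight complexity bounds for optimizing composite objectives". In: *Advances in Neural Information Processing Systems* 29 (2016).
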